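# Square-Root Kernel Networks: Approximating Kernel Machines in Any Dimension with Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a Gaussian kernel SVM with $n$ support vectors and a fixed slack parameter can be approximated uniformly, to any fixed fraction of its margin, by a ReLU network with about $\sqrt n$ neurons and weights. The remaining factors are polynomial in the dimension and polylogarithmic in $n$ and in the ratio of domain size to kernel width. More generally, for the standard radial and dot product kernels, a function of RKHS norm $B$ can be approximated within $\delta$ by a network of size about $B/\delta$. Kernel expansions and shallow networks need size about $(B/\delta)^2$. The new rate is optimal up to the same factors, as is the accompanying trade-off between depth and weights.

## 1 Introduction

A trained kernel machine can serve as the blueprint for a deep network. McCane and Szymanski (2017) used repeated folds to build a small ReLU network for one radial function. They then converted a Gaussian support vector machine (SVM) into a network by placing a copy at each support vector. Two questions remain:

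1. The converted network grows in proportion to the number $n$ of support vectors. How large does it have to be?
2. Does the advantage of depth survive as $n$ grows? They left open the point at which a shallow network becomes the better choice.

There is a good reason to expect linear growth. Sampling and greedy selection approximate a function of norm $B$ in a reproducing kernel Hilbert space (RKHS) within $\delta$ using about $(B/\delta)^2$ terms. This is the Monte Carlo rate, and for an SVM $B^2$ can be of order $n$. The usual ways of doing better exploit smoothness or locality, and their cost grows exponentially with the dimension.

We show that deep networks square the Monte Carlo rate in every dimension. Up to a polynomial in the dimension and logarithmic factors, $B/\delta$ neurons and weights suffice, and this many weights are necessary. For SVMs the answer to the first question is therefore about $\sqrt n$. Networks of any fixed depth need nearly $n$ weights in the worst case, so the advantage of depth increases with the number of support vectors.

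## 2 Related Work

The rate $(B/\delta)^2$ is familiar from greedy approximation (Jones, 1992) and random features (Rahimi and Recht, 2007). Cotter et al. (2013) show that a support size quadratic in the norm is optimal for sparsifying SVMs. For kernel density estimates, Phillips and Tai (2020) obtain roughly $\sqrt d/\delta$ terms in dimension $d$. Their bound scales with the $\ell_1$ norm of the coefficients. This norm equals $B^2$ for a hard margin SVM, so it gives no saving here.

Quadratic savings from depth are known in two other settings. Very deep networks double the classical approximation exponents of smoothness classes (Yarotsky, 2018; Lu et al., 2021; Siegel, 2023), but those exponents deteriorate with the dimension. Vardi et al. (2022a) memorise $n$ separated labelled points with about $\sqrt n$ weights, but do not control the network away from those points. We reproduce the entire decision function. The derivative-matching compression of Wang et al. (2026) is also related; it retains $\binom{d+k}{d}$ derivatives at order $k$.

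Our main tool is a compression lemma for tensors. Tensor trains have been used as models in kernel learning, with low rank imposed as an assumption (Stoudenmire and Schwab, 2016). The lemma shows that, for pointwise evaluation, a norm bound already implies low rank. Its proof combines the sweep of singular value decompositions of Oseledets (2011), the recursive sketching of Ahle et al. (2020), and the idea behind the Hutch++ trace estimator (Meyer et al., 2021), which treats leading directions exactly and samples the rest.

The ReLU implementation uses known devices: bit extraction (Bartlett et al., 1998), storing many parameters in one weight (Vardi et al., 2022b), and medians over different grids (Lu et al., 2021; Siegel, 2023).

Section 3 gives the upper and lower bounds, and Section 4 applies them to SVMs.

## 3 Theory

### 3.1 Context and Notation

A network alternates affine maps with $\sigma(z)=\max(0,z)$. It has $N_l$ layers, $N_n$ neurons and $N_w$ nonzero weights, biases included. Our constructions use neither skip connections nor weight sharing.

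By a *radial kernel* we mean $K(x,y)=\kappa(\|x-y\|)$, where
$$
\kappa(r)=\int_{[0,\infty)} e^{-sr^2}\,d\nu(s),\qquad 1-\kappa(r)\le Lr, \tag{1}
$$
and $\nu$ is a probability measure. The integral describes exactly the continuous profiles with $\kappa(0)=1$ that are positive semidefinite in all dimensions (Schoenberg, 1938). The inequality holds whenever $\kappa$ is $L$-Lipschitz. Examples are the Gaussian, Laplace and inverse multiquadric kernels, and the Matérn kernels of order at least $1/2$.

We approximate functions of RKHS norm $\|f\|_K\le B$ within $\delta\le B$ on the cube $[-R,R]^d$, and put
$$
\Lambda=B/\delta .
$$
The notation $\tilde O$ hides a fixed power of $\log(4d\Lambda(1+RL))$. Unless stated otherwise, all implied constants, and all constants called $c$, are absolute. Tensors carry the Euclidean norm of their entries. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

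The central argument appears in Section 3.3. The supporting proofs are given in full in the appendices.

### 3.2 Shallow Networks

The baseline is the standard greedy bound.

**Lemma 1 (Greedy expansion).** *Let $\|f\|_K\le1$, let $0<\varepsilon\le1$, and let $\Omega\subset\mathbb R^d$. There is an expansion $f_0=\sum_i\alpha_iK(\cdot,v_i)$ with at most $\varepsilon^{-2}$ terms and $v_i\in\Omega$ such that*
$$
\sup_\Omega|f-f_0|\le\varepsilon,\qquad \|\alpha\|_1\le1/\varepsilon,\qquad \|f_0\|_K\le2 .
$$

*Proof.* Start with the residual $r=f$. While some $v\in\Omega$ has $|r(v)|>\varepsilon$, subtract $r(v)K(\cdot,v)$ from $r$. This lowers $\|r\|_K^2$ by $r(v)^2\ge\varepsilon|r(v)|\ge\varepsilon^2$. The total decrease is at most 1, which gives all the claims. ∎

Networks of fixed depth cannot do much better, and the same argument limits what any depth can achieve.

**Lemma 2 (Lower bounds).** *Let $K(x,y)=e^{-\|x-y\|^2}$ and let $n$ be large. Suppose that either $R\ge n^2$, or $R\ge1$ and $d\ge c\log n$. Let $\mathcal F$ be one of the following classes:*

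*(a) the functions with $\|f\|_K\le B$, where $\Lambda^2\ge5n$;*

*(b) the decision functions of SVMs with slack parameter $C=5$ trained on $n$ points of the cube, where $\delta<1$.*

*If every member of $\mathcal F$ is within $\delta$, on the cube, of a network with at most $N_w$ weights and $N_l$ layers, then*
$$
N_w=\Omega(\sqrt n)\qquad\text{and}\qquad N_wN_l\log N_w=\Omega(n).
$$
*This holds even with skip connections, arbitrary real weights, and an architecture that depends on the function.*

The proof, in Appendix B, shows that both classes shatter a set of nearly orthogonal points.

### 3.3 Deep Sketching Networks

Our main result attains both lower bounds. The parameter $q$ sets the depth.

**Theorem 1.** *Let $K$ be a radial kernel on $\mathbb R^d$ and let $\|f\|_K\le B$. For every integer $1\le q\le\sqrt d\,\Lambda$ there is a ReLU network $g$ with*
$$
N_n=\tilde O\big(d^{5/2}\Lambda\big),\qquad N_l=\tilde O(dq),\qquad N_w=\tilde O\big(d^3\Lambda^2/q\big)
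$$
*such that*
$$
\sup_{x\in[-R,R]^d}|g(x)-f(x)|\le\delta .
$$
*Apart from a rescaling of the input and output, every weight is a dyadic rational with $\tilde O(q)$ bits.*

At $q=1$ the saving in neurons is already present, with depth $\tilde O(d)$ and weights of polylogarithmic length. At $q=\lfloor\sqrt d\,\Lambda\rfloor$ the number of weights is also $\tilde O(d^{5/2}\Lambda)$. Throughout the range, $N_wN_l=\tilde O(d^4\Lambda^2)$, which matches Lemma 2 up to $d^4$ and logarithms.

The proof has three steps. We write $f$ as a short sum of tensors evaluated on products of short unit vectors, compress each tensor, and implement the result with ReLUs.

A *feature of frequency $F$* is a map $\phi:[0,1]^d\to\mathbb R^p$ that depends on a single coordinate $t$ and consists of pairs $(a_i\cos\omega_it,\ a_i\sin\omega_it)$, with $|\omega_i|\le F$ and $\sum_i a_i^2=1$. It is $F$-Lipschitz, and its values are unit vectors.

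**Lemma 3 (Factor the kernel).** *Let $K$ satisfy (1) with $L\ge1$. Let $0<\eta<1$ and $\lambda=\log_2(2dL/\eta)$. There are $J=O(\lambda^2)$ numbers $w_a\ge0$ with sum 1, and maps $\Phi_a=\phi_{a,1}\otimes\cdots\otimes\phi_{a,k}$, such that*
$$
\Big|K(x,y)-\sum_{a=1}^Jw_a\langle\Phi_a(x),\Phi_a(y)\rangle\Big|\le\eta\qquad(x,y\in[0,1]^d).
$$
*Here $d\le k=O(d\lambda)$, and each $\phi_{a,j}$ is a feature of dimension $p=O(\lambda)$ and frequency $2^{O(\lambda)}$.*

The proof, in Appendix C, approximates a narrow Gaussian by a product of periodic bumps whose periods double. Each factor removes unwanted peaks left by the previous ones.

A tensor paired with $\Phi_a(x)$ has $p^k$ entries. To evaluate it we read one feature at a time and keep a state in $\mathbb R^{2D}$. Given linear maps $A_j:\mathbb R^{2D}\otimes\mathbb R^p\to\mathbb R^{2D}$ and vectors $u_1,\dots,u_k\in\mathbb R^p$, define
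$$
y_0=e_1,\qquad y_j=A_j(y_{j-1}\otimes u_j). \tag{2}
$$
Each step uses only $2Dp$ products of variable quantities, followed by a fixed linear map. For $0\le i\le j\le k$, let $P_{i,j}$ be the linear map on $\mathbb R^{2D}$ given by steps $i+1,\dots,j$, with $P_{j,j}=I$.

**Lemma 4 (Sketch a tensor).** *Let $T\in(\mathbb R^p)^{\otimes k}$ with $\|T\|\le1$, and let $D\ge1$ be an integer. There are random maps $A_1,\dots,A_k$, always satisfying $\|A_j\|\le11\sqrt{Dp}$, with the following property. For any fixed unit vectors $u_1,\dots,u_k$, with probability at least $9/10$,*
$$
\big|\langle e_1,y_k\rangle-\langle T,u_1\otimes\cdots\otimes u_k\rangle\big|\le\frac{360\sqrt k}{D}
\qquad\text{and}\qquad
\max_{i\le j}\|P_{i,j}\|\le110k\sqrt D. \tag{3}
$$

An ordinary random projection gives an error proportional to $D^{-1/2}$. The improvement to $D^{-1}$ is the source of the square root in Theorem 1.

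*Proof.* We construct tensors $T_j\in\mathbb R^{2D}\otimes(\mathbb R^p)^{\otimes(k-j)}$, starting from $T_0=e_1\otimes T$.

At step $j$, view $T_{j-1}$ as a matrix $M$ with $2Dp$ rows and $p^{k-j}$ columns. Let the columns of $V$ be orthonormal eigenvectors for the $D$ largest eigenvalues of $MM^\top$, and put $Q=I-VV^\top$. The eigenvalues sum to $\|T_{j-1}\|^2$, so
$$
\|QM\|^2\le\|T_{j-1}\|^2/D. \tag{4}
$$
Draw a fresh $D\times2Dp$ matrix $S$ with independent uniform entries in $\{\pm D^{-1/2}\}$, and set
$$
A_j=\begin{bmatrix}V^\top\\ SQ\end{bmatrix},\qquad T_j=A_jM .
$$
The construction does not involve the vectors $u_i$. We always have $\|A_j\|^2\le1+\|S\|_F^2\le3Dp$. Conditional on the earlier steps,
$$
\mathbb E[A_j^\top A_j]=VV^\top+Q=I. \tag{5}
$$

Now fix $u_1,\dots,u_k$. By (5), $\|y_j\|^2$ and $\|T_j\|^2$ are nonnegative martingales whose initial values are at most 1. By the maximal inequality, each of them ever exceeds 40 with probability at most $1/40$.

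Define
$$
Z_j=\langle T_j,\ y_j\otimes u_{j+1}\otimes\cdots\otimes u_k\rangle .
$$
Then $Z_0$ is the value we want, and $Z_k=\langle T_k,y_k\rangle$. At step $j$, write $y=y_{j-1}\otimes u_j$ and $z=M(u_{j+1}\otimes\cdots\otimes u_k)$. We have $Z_{j-1}=\langle y,z\rangle$ and $Z_j=\langle A_jy,A_jz\rangle$, so
$$
Z_j-Z_{j-1}=\langle SQy,SQz\rangle-\langle Qy,Qz\rangle .
$$
By (A1) in Appendix A and (4), this increment has conditional mean zero and conditional variance at most
$$
\frac2D\,\|Qy\|^2\|Qz\|^2\le\frac{2}{D^2}\,\|y_{j-1}\|^2\|T_{j-1}\|^2 .
$$
Stop the martingale $Z_j$ when $\|y_j\|^2$ or $\|T_j\|^2$ first exceeds 40. The stopped martingale has variance at most $3200k/D^2$. By Chebyshev's inequality, it ends more than $360\sqrt k/D$ from $Z_0$ with probability less than $1/40$.

Equation (5) also gives $\mathbb E\|P_{i,j}\|_F^2=2D$. There are at most $3k^2$ pairs $(i,j)$. By Markov's inequality, outside an event of probability at most $1/40$, all of them satisfy $\|P_{i,j}\|_F^2\le240k^2D$.

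The four exceptional events have total probability at most $1/10$. Finally, let $\tau=T_k$ if $\|T_k\|^2\le40$, and let $\tau=0$ otherwise. Replace $A_k$ by $e_1\tau^\top A_k$. Outside the exceptional events, the first coordinate of the final state is now $Z_k$. The norm bounds grow by a factor of at most $\sqrt{40}$, which gives the stated constants. ∎

The next lemma turns this pointwise guarantee into one network that is accurate everywhere.

**Lemma 5 (Build the network).** *Let $h(x)=\langle T,\phi_1(x)\otimes\cdots\otimes\phi_k(x)\rangle$, where $\|T\|\le1$, $k\ge d$, and the $\phi_j$ are features of dimension $p$ and frequency $F\ge1$. Let $0<\varepsilon<1$, and let $1\le q\le\sqrt k/\varepsilon$ be an integer. There is a network within $\varepsilon$ of $h$ on $[0,1]^d$ with*
$$
N_n\le E\,\frac{dk^{3/2}}{\varepsilon},\qquad N_l\le E\,kq,\qquad N_w\le E\,\frac{dk^2}{\varepsilon^2q},
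$$
*where $E=(p+\log(2kF/\varepsilon))^{O(1)}$. Its weights are dyadic rationals with at most $Eq$ bits.*

The network runs independent copies of (2) in fixed point arithmetic and takes their median. The bound on $P_{i,j}$ controls rounding errors. Storing $q$ coordinates of the state in one neuron divides the number of weights by $q$. Appendix C has the details.

*Proof of Theorem 1.* Rescale so that $B=1$ and the domain is $[0,1]^d$. Condition (1) then holds with $\max(1,2RL)$ in place of $L$. Put $\varepsilon=1/(3\Lambda)$, and take $f_0=\sum_i\alpha_iK(\cdot,v_i)$ from Lemma 1.

Apply Lemma 3 with $\eta=\varepsilon^2$, and call the approximating kernel $K'$. The function $f_1=\sum_i\alpha_iK'(\cdot,v_i)$ satisfies $|f_1-f_0|\le\eta\|\alpha\|_1\le\varepsilon$ on the cube. Moreover,
$$
f_1(x)=\sum_{a=1}^J\langle T^{(a)},\Phi_a(x)\rangle,\qquad T^{(a)}=w_a\sum_i\alpha_i\Phi_a(v_i).
$$
Since $w_a^2\le w_a$,
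$$
\sum_a\|T^{(a)}\|^2\le\sum_{i,j}\alpha_i\alpha_jK'(v_i,v_j)\le\|f_0\|_K^2+\eta\|\alpha\|_1^2\le5 .
$$

Apply Lemma 5 to each $T^{(a)}/3$ with accuracy $\varepsilon/(3J)$. The value of $q$ is admissible because $k\ge d$. Run the $J$ networks in parallel, and let $g$ be three times their sum. Then $|g-f_1|\le\varepsilon$, and so $|g-f|\le3\varepsilon=1/\Lambda$.

The quantities $J$, $p$ and $E$ are $\tilde O(1)$, and $k=\tilde O(d)$. Substituting into Lemma 5 gives the stated sizes. ∎

The theorem extends to dot product kernels. These include normalised polynomial kernels and the neural tangent kernels of fully connected ReLU networks (see Bietti and Bach, 2021).

**Corollary 1 (Dot product kernels).** *Let $K(x,y)=\sum_{j\ge0}a_j\langle x,y\rangle^j$ on the unit sphere of $\mathbb R^d$, $d\ge2$. Suppose that $a_j\ge0$, $\sum_ja_j=1$ and $1-K(x,y)\le L\|x-y\|$. Then Theorem 1 holds for uniform approximation on the sphere, with $R=1$ and with $\Lambda$ replaced by $cd^{1/4}\Lambda$.*

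## 4 Compressed Deep Radial Kernel Networks

An SVM with labels $\ell_i\in\{\pm1\}$ and slack parameter $C$ minimises
$$
\tfrac12\|f\|_K^2+C\sum_i\max\{0,\ 1-\ell_i(f(v_i)+b_0)\}.
$$
Its decision function is $f+b_0$, and the edges of its margin are at the values $\pm1$.

**Corollary 2 (SVMs).** *Consider an SVM with a radial kernel and $n$ support vectors, and let $0<\delta\le\sqrt{Cn}$. Its decision function can be approximated within $\delta$ on $[-R,R]^d$ by a ReLU network with*
$$
N_n,\ N_w=\tilde O\big(d^{5/2}\sqrt{Cn}/\delta\big).
$$
*The same bound on $N_n$ can be attained with $\tilde O(d)$ layers and weights of $\tilde O(1)$ bits, apart from the input and output scaling and the offset.*

*Proof.* The optimality conditions give $f=\sum_i\alpha_i\ell_iK(\cdot,v_i)$, summed over the support vectors, with $0<\alpha_i\le C$ and $\sum_i\alpha_i\ell_i=0$. They also give $\ell_i(f(v_i)+b_0)\le1$ at each support vector. Hence
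$$
\|f\|_K^2=\sum_i\alpha_i\ell_i(f(v_i)+b_0)\le\sum_i\alpha_i\le Cn .
$$
Apply Theorem 1 with $B=\sqrt{Cn}$, and add $b_0$ to the output. ∎

The network and the SVM assign the same class at every point of the cube where $|f+b_0|>\delta$. Nothing is assumed about the positions of the support vectors or the distribution of the data. By Lemma 2(b), the exponent $1/2$ in the number of weights is optimal. A one-versus-rest classifier is handled one class at a time.

The saving in neurons also reduces the arithmetic needed for prediction.

**Corollary 3 (Batch prediction).** *Fix $\gamma>0$. Once built, the $\tilde O(d)$-layer network of Corollary 2 can be evaluated using $\tilde O(d)\,N^{1+\gamma}$ arithmetic operations and comparisons per input, on any batch of at least $N^t$ inputs. Here $N=\tilde O(d^{5/2}\sqrt{Cn}/\delta)$, and both $t$ and the implied constant depend on $\gamma$.*

*Proof.* Take $N=N_n+d$. For some integer $t=t(\gamma)$, an $N\times N$ matrix can be multiplied by an $N\times N^t$ matrix in $O(N^{t+1+\gamma})$ operations (Lotti and Romani, 1983). Use this once per layer on each block of $N^t$ inputs. ∎

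## 5 Discussion

Up to logarithms and a polynomial in the dimension, the unit ball of a Gaussian RKHS costs $1/\delta$ ReLU weights in the worst case, and an SVM with fixed $C$ and $\delta$ costs $\sqrt n$. The network never evaluates the individual kernels. It keeps the directions that matter most for the given function exactly, and carries the others in a random sketch. In the worst case there is no number of radial functions beyond which shallow networks catch up.

The total amount of information is not reduced. The shattering argument in Lemma 2 forces any representation to use $\Omega(\Lambda^2)$ bits, so a network with few weights must have long ones. This is consistent with the bit complexity view of Mao and Xu (2026). The saving in neurons does not need long weights. Since $N_w\le(N_n+d+1)^2$, Lemma 2 shows that it is optimal, up to the factors above, among networks of depth $\tilde O(d)$.

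The results are asymptotic, and we have not run experiments. We have not optimised the power of $d$ or the logarithms. When $\delta$ is small enough that $\Lambda$ exceeds $n$, converting the kernels one at a time remains better. The correct dependence on $d$, and the least number of neurons at unrestricted depth, remain open.

## References

T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

N. Aronszajn. Theory of reproducing kernels. *Trans. AMS*, 68, 1950.

P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

K. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.

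A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

A. Cotter, S. Shalev-Shwartz and N. Srebro. Learning optimally sparse support vector machines. *ICML*, 2013.

L. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20, 1992.

G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23, 1983.

J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 53, 2021.

T. Mao and J. Xu. Do neural networks really beat the curse of dimensionality? A bit-complexity view. arXiv:2608.01357, 2026.

B. McCane and L. Szymanski. Deep radial kernel networks: approximating radially symmetric functions with deep networks. arXiv:1703.03470, 2017.

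R. Meyer, C. Musco, C. Musco and D. Woodruff. Hutch++: optimal stochastic trace estimation. *SOSA*, 2021.

D. Micciancio and M. Walter. Gaussian sampling over the integers: efficient, generic, constant-time. *CRYPTO*, 2017.

I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 33, 2011.

J. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete & Computational Geometry*, 63, 2020.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

I. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39, 1938.

J. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*, 24, 2023.

E. Stoudenmire and D. Schwab. Supervised learning with tensor networks. *NIPS*, 2016.

G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022a.

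G. Vardi, G. Yehudai and O. Shamir. Width is less important than depth in ReLU neural networks. *COLT*, 2022b.

H.-Y. Wang, M. Wang and L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.

D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

# Appendices

## A Some Preliminaries

**(A1) Random signs.** Let $S$ have $D$ rows and independent uniform entries in $\{\pm D^{-1/2}\}$. Expanding the products shows that $\langle Sy,Sz\rangle$ has mean $\langle y,z\rangle$ and variance
$$
\frac1D\Big(\|y\|^2\|z\|^2+\langle y,z\rangle^2-2\sum_iy_i^2z_i^2\Big)\le\frac2D\|y\|^2\|z\|^2 .
$$

**(A2) Circuits.** A real number passes through a layer as $\sigma(z)-\sigma(-z)$. On bits, NOT is $1-z$ and AND is $\sigma(z+z'-1)$. A Boolean circuit of size $s$ is therefore computed exactly by a layered network of size $O(s^2)$. The minimum and maximum of two reals take $O(1)$ neurons. Hence the sorting network of Batcher (1968) sorts $m$ reals with $O(m\log^2m)$ weights and $O(\log^2m)$ layers.

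**(A3) Bit extraction.** Suppose that $z\in[0,2^r)$ has fractional part at most $1-1/m$. Its leading bit is
$$
\sigma\big(m(z-2^{r-1})+1\big)-\sigma\big(m(z-2^{r-1})\big).
$$
Subtract $2^{r-1}$ times this bit and repeat. This gives the first $s\le r$ bits and the remainder with $O(s)$ layers and $O(s^2)$ weights. For integer $z$ we can take $m=1$.

**(A4) VC dimension.** A fixed feedforward ReLU architecture with $W\ge2$ parameters, $U$ units and $N_l$ layers, possibly with skip connections, has VC dimension $O(WN_l\log W)$ and also $O(WU)$ (Bartlett et al., 2019).

## B Shallow Networks

*Proof of Lemma 2.* Choose $v_1,\dots,v_n$ in the cube with $\|v_i-v_j\|^2\ge\ln(4n)$ for $i\ne j$. If $R\ge n^2$, space them along the first axis. Otherwise use the Gilbert–Varshamov bound to find $n$ points of $\{\pm1\}^{d'}$ at Hamming distances at least $d'/4$, with $\ln(4n)\le d'=O(\log n)$. In both cases only $O(\log n)$ coordinates are used, the others are zero, and
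$$
\sum_{j\ne i}K(v_i,v_j)\le\tfrac14\qquad\text{for every }i. \tag{6}
$$
Take any labels $\ell_i\in\{\pm1\}$ with $\ell_1=1$ and $\ell_2=-1$. We find a member $\psi$ of $\mathcal F$ with $\ell_i\psi(v_i)>\delta$ for every $i$.

*Case (a).* Let $\psi=2\delta\sum_i\ell_iK(\cdot,v_i)$. By (6), $\|\psi\|_K^2\le5\delta^2n\le B^2$ and $\ell_i\psi(v_i)\ge3\delta/2$.

*Case (b).* The Gram matrix is positive definite by (6), so the hard margin SVM exists. Write it as $\psi=\sum_i\beta_iK(\cdot,v_i)+b_0$. It satisfies $\ell_i\psi(v_i)\ge1$, with equality when $\beta_i\ne0$. Each nonzero $\beta_i$ has sign $\ell_i$. The coefficients sum to zero and are not all zero, so both signs occur.

Let $\beta=\max_i|\beta_i|$. Choose $i,j$ with $\beta_i>0>\beta_j$ so that one of the two has modulus $\beta$. Subtracting $\psi(v_j)=-1$ from $\psi(v_i)=1$ and using (6) gives
$$
\beta\le\beta_i-\beta_j\le2+\beta/2 .
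$$
Thus $\beta\le4$. So $\psi$ also satisfies the optimality conditions for $C=5$, and it belongs to $\mathcal F$.

*Counting.* In either case, the approximating networks produce at least $2^{n-2}$ sign patterns on the points. Delete the unused coordinates, and every hidden neuron that has no path to the output. At most $N_w$ hidden neurons remain. There are $n^{O(1)}$ choices for the set of inputs used, and then $N_w^{O(N_w)}$ choices for the graph.

By (A4), each graph has VC dimension at most an integer $V=\Theta(\min\{N_w^2,\ N_wN_l\log N_w\})$. Note that $N_w\log N_w=O(V)$. If $V\le n$, Sauer's lemma gives
$$
2^{n-2}\le n^{O(1)}\,2^{O(V)}\,(en/V)^V .
$$
This forces $V=\Omega(n)$, which proves both bounds. ∎

## C Sketching Networks

### Proof of Lemma 3

*Reduce to finitely many Gaussians.* By (1),
$$
(1-e^{-1})\,\nu([r^{-2},\infty))\le1-\kappa(r)\le Lr .
$$
The mass at or above $s_+=(8L/\eta)^2$ is therefore at most $\eta/4$. Move it to 0. Also move the mass below $s_-=\eta/(4d)$ to 0. Since $\|x-y\|^2\le d$, the two changes together alter $K$ by at most $\eta/2$.

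Cover $[s_-,s_+)$ by $O(\lambda)$ disjoint intervals of the form $[\rho,2\rho)$. For real $r$, the function $s\mapsto e^{-sr^2}$ has modulus at most 1 on the complex disc $|s-3\rho/2|\le3\rho/2$. By Cauchy's estimate, its Taylor polynomial of degree $m$ about $3\rho/2$ has error at most $3^{-m}/2$ on $[\rho,2\rho]$.

By Carathéodory's theorem, the measure on each interval can be replaced by a nonnegative measure on its closure with at most $m+1$ atoms and the same moments of orders $0,\dots,m$. The total change in $K$ is at most $3^{-m}$, which is at most $\eta/4$ for some $m=O(\lambda)$. We now have a convex combination of $O(\lambda^2)$ Gaussians, each with $0\le s\le2s_+$.

*Construct a periodic bump.* For an integer $H\ge1$, consider
$$
\frac{\sum_{j\in\mathbb Z}e^{-H(t-j)^2}}{\sum_{j\in\mathbb Z}e^{-Hj^2}} .
$$
On $|t|\le1/2$ this equals $e^{-Ht^2}+O(e^{-H/4})$. By Poisson summation it is a convex combination of the functions $\cos(2\pi jt)$, $j\in\mathbb Z$, with coefficients proportional to $e^{-\pi^2j^2/H}$. The terms with $|j|>H$ have total weight $O(e^{-H})$. Discard them and renormalise to get
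$$
\theta(t)=\sum_{|j|\le H}\mu_j\cos(2\pi jt),\qquad \mu_j\ge0,\qquad \sum_j\mu_j=1 .
$$
Then $|\theta|\le1$ everywhere, and
$$
\theta(t)=e^{-Ht^2}+O(e^{-H/4})\qquad(|t|\le1/2). \tag{7}
$$
For $a\ge0$ we have $\theta(a(t-t'))=\langle\phi(t),\phi(t')\rangle$, where $\phi(t)$ consists of the pairs $\sqrt{\mu_j}\,(\cos2\pi jat,\ \sin2\pi jat)$. This is a feature of dimension $4H+2$ and frequency $2\pi Ha$.

*Factor one Gaussian.* This step is the Fourier counterpart of building a wide discrete Gaussian from narrow ones, as in Micciancio and Walter (2017). Put $a_i=2^{-i}\sqrt{3s/H}$ for $i=1,\dots,I$, so that $H\sum_ia_i^2=s(1-4^{-I})$. Choose $I=O(\lambda)$ such that $a_I\le1/2$ and $s4^{-I}\le\eta/(8d)$ for all $s\le2s_+$. For $|t|\le1$ we compare $\prod_i\theta(a_it)$ with $e^{-st^2}$.

If $|a_1t|\le1/2$, then (7) applies to every factor. The difference is at most $O(Ie^{-H/4})+s4^{-I}$.

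Otherwise some $i$ has $1/4<|a_it|\le1/2$. That factor, and hence the product, is $O(e^{-H/16})$. Also $st^2=\frac43Ha_1^2t^2\ge H/3$, so $e^{-st^2}\le e^{-H/3}$.

For a suitable $H=O(\lambda)$, the difference is at most $\eta/(4d)$ in both cases. Multiply these approximations over the $d$ coordinates. All factors have modulus at most 1, so $e^{-s\|x-y\|^2}$ is approximated within $\eta/4$ by a product of $k=dI$ inner products of features. The total error is at most $\eta$. ∎

### Proof of Lemma 5

Apply Lemma 4 with $D=\lceil1080\sqrt k/\varepsilon\rceil$, so that the error in (3) is at most $\varepsilon/3$. Put $\Gamma=110k\sqrt D$. Call a sample $(A_1,\dots,A_k)$ *good at $x$* if (3) holds for $u_j=\phi_j(x)$.

*Fixed point arithmetic.* Let $\bar A_j$ and $\bar u_j$ have integer entries, each within 1 of the corresponding entry of $2^bA_j$ or $2^bu_j$. Define integer vectors by
$$
Y_0=2^{3b}e_1,\qquad Y_j=\bar A_j\big(\lfloor2^{-2b}Y_{j-1}\rfloor\otimes\bar u_j\big), \tag{8}
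$$
and let $\hat y_j=2^{-3b}Y_j$. This is recursion (2) with every entry of its three operands perturbed by at most $2^{-b}$. Since $\|A_j\|\le11\sqrt{Dp}$, whenever $\|\hat y_{j-1}\|\le\Gamma+1$ we have
$$
\hat y_j=A_j(\hat y_{j-1}\otimes u_j)+\xi_j,\qquad\|\xi_j\|\le2^{-b}(kDp)^{O(1)} .
$$
Choose $b=O(\log(kDpF/\varepsilon))$ so that this bound is at most $\varepsilon/(3k\Gamma)$, and so that $2^{b-1}>\Gamma+1$ and $2^b\ge3kF/\varepsilon$.

Suppose the sample is good at $x$. Then $\|y_j\|\le\Gamma$, and induction on $j$ gives
$$
\|\hat y_j-y_j\|=\Big\|\sum_{i=1}^jP_{i,j}\xi_i\Big\|\le\varepsilon/3 .
$$
Hence the first coordinate of $\hat y_k$ is within $2\varepsilon/3$ of $h(x)$, and every entry of every $Y_j$ has modulus less than $2^{4b-1}$.

*Rounding the input.* Let $m\ge8d$ be a power of two. We use $m$ independent samples, indexed by $i=0,\dots,m-1$. Copy $i$ runs (8) at the grid point
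$$
x^{(i)}=2^{-b}\lfloor2^bx+i/m\rfloor\in[0,1]^d ,
$$
where the shift and the floor act on each coordinate. The features are $F$-Lipschitz unit vectors, so $|h(x^{(i)})-h(x)|\le kF2^{-b}\le\varepsilon/3$.

By (A3), a network obtains the bits of $x^{(i)}$ exactly unless some coordinate of $2^bx+i/m$ has fractional part greater than $1-1/m$. In that case call the copy *spoiled*. Each coordinate of $x$ spoils at most one copy.

*One choice of samples for all inputs.* The list $(x^{(0)},\dots,x^{(m-1)})$ is determined by $\lfloor m2^bx\rfloor$, so there are at most $(m2^b+1)^d$ lists. For a fixed list, the copies fail to be good independently, each with probability at most $1/10$. By Hoeffding's inequality, at least $m/4$ of them fail with probability at most $e^{-m/25}$.

Since $b\ge\log_2d$, we can take $m=O(db)$ with $(m2^b+1)^de^{-m/25}<1$. Fix samples for which every list has fewer than $m/4$ failures. For every $x$, fewer than $m/4+d<m/2$ copies are then spoiled or not good. All the others give values within $\varepsilon$ of $h(x)$. The $(m/2)$-th smallest output is therefore within $\varepsilon$ of $h(x)$, whatever the remaining copies produce. We compute it by (A2).

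It remains to build each copy so that it follows (8) whenever it is unspoiled and good.

*Packing the state.* Divide the $2D$ coordinates into $W=\lceil2D/q\rceil$ groups of $q$, padding with zeros. Since $q\le D$, we have $W\le3D/q$. Store a group $(z_0,\dots,z_{q-1})$ of entries of $Y_j$ as the single integer
$$
\sum_{r=0}^{q-1}2^{4br}\big(z_r+2^{4b-1}\big),
$$
which we call a *word*. The bound on the entries ensures that the bracketed terms are its digits in base $2^{4b}$.

A word is an affine function of $Y_j$. By (8), each word of $Y_j$ is therefore a fixed affine function of the products
$$
\big\lfloor2^{-2b}(Y_{j-1})_t\big\rfloor\,(\bar u_j)_s\qquad(1\le t\le2D,\ 1\le s\le p). \tag{9}
$$
Its coefficients are integers with $O(qb)$ bits.

*One step of the recursion.* Start $W$ accumulators at the constant terms of these affine functions. Then perform $q$ rounds, each consisting of the following operations.

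1. Remove the leading $4b$ bits from each of the $W$ old words by (A3), and keep the remainders.
2. Extract the relevant coordinate of $x^{(i)}$ by (A3), and compute $\bar u_j$ from it. This takes a Boolean circuit of size $(pb)^{O(1)}$: hard-wire the amplitudes and frequencies to $O(b)$ bits, reduce the arguments modulo $2\pi$, and sum Taylor series.
3. Use Boolean circuits to compute the $Wp$ products (9) that involve the entries just removed. Convert each from binary to a single number.
4. Add these products, with their fixed coefficients, to the $W$ accumulators.

After $q$ rounds the accumulators are the words of $Y_j$. The words of $Y_0$ are constants. We order the entries so that the first coordinate of $Y_k$ is the leading digit of its word. One more use of (A3), followed by an affine map, then gives the output of the copy.

*Counting.* A round has $(pb)^{O(1)}$ layers and $W(pb)^{O(1)}$ neurons, including those that carry the remainders and accumulators. It has at most $W^2(pb)^{O(1)}$ weights. Only operation 4 contributes the second factor of $W$.

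There are $kq$ rounds, and the $m=O(db)$ copies run in parallel. Carrying $x$ costs $O(d)$ further neurons and weights per layer. Up to factors $(pb)^{O(1)}$, and including the final sort, the totals are
$$
N_l\lesssim kq,\qquad N_n\lesssim dkqW\lesssim dkD,\qquad N_w\lesssim dkqW^2\lesssim dkD^2/q .
$$
Substituting $D=O(\sqrt k/\varepsilon)$ gives the stated bounds. All weights are dyadic rationals with $O(qb)$ bits. ∎

### Proof of Corollary 1

Write $t=\langle x,y\rangle$, and write $K_1\preceq K_2$ when $K_2-K_1$ is a positive semidefinite kernel on the sphere. We dominate $K$ by a multiple of a radial kernel.

By the Funk–Hecke and Rodrigues formulas, the eigenvalue of $t^j$ on spherical harmonics of degree $l$ vanishes unless $j-l$ is even and nonnegative. In that case it equals
$$
\gamma_{l,d}\,\frac{j!}{(j-l)!}\int_{-1}^1u^{j-l}(1-u^2)^{l+(d-3)/2}\,du ,
$$
where $\gamma_{l,d}>0$ does not depend on $j$. Replacing $j$ by $j+2$ multiplies this eigenvalue by
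$$
\frac{(j+1)(j+2)}{(j+2-l)(j+d+l)}\ge\frac{j+1}{j+d}.
$$
For $j\ge1$ it follows that $t^j\preceq(1+d/j)\,t^{j+2}$. Iterating gives $t^j\preceq e\,t^{j+2i}$ for all integers $0\le i\le j/d$.

On the sphere,
$$
e^{-j\|x-y\|^2/2}=\sum_{m\ge0}e^{-j}\frac{j^m}{m!}\,t^m .
$$
By Stirling's formula, the coefficients with $j\le m\le j+2\sqrt j$ are $\Omega(j^{-1/2})$. There are at least $\sqrt{j/d}$ integers $i$ with $0\le i\le\min(j/d,\sqrt j)$. Keeping only the corresponding terms $m=j+2i$ gives
$$
t^j\preceq c\sqrt d\;e^{-j\|x-y\|^2/2},
$$
which also holds for $j=0$. Therefore $K\preceq c\sqrt d\,\tilde K$, where $\tilde K$ has the profile $\tilde\kappa(r)=\sum_ja_je^{-jr^2/2}$.

For $r=\|x-y\|\le1$ we have $0\le t=1-r^2/2\le e^{-r^2/2}$, and so $1-\tilde\kappa(r)\le1-K(x,y)\le Lr$. Hence $\tilde\kappa$ satisfies (1) with the constant $\max(L,1)$.

Finally, we use two theorems of Aronszajn (1950). If $K\preceq a\tilde K$, then $\|f\|_{\tilde K}\le\sqrt a\,\|f\|_K$. Also, a function in the RKHS of a restricted kernel extends to the full domain with the same norm. So $f$ extends to $\mathbb R^d$ with $\tilde K$-norm $O(d^{1/4}B)$, and Theorem 1 applies on $[-1,1]^d$. ∎
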